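# Minimax-Optimal Parameter-Free Retrieval in Continual Fine-Tuning of Pre-Trained Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner that keeps one adapter per task must decide at test time which adapter to use. Le et al. (2026) make this decision with frozen Gaussian-mixture signatures. For $n$ tasks, $\tau$ components per task and embedding dimension $d$, their error bound becomes informative once the separation factor $\delta$ is of order $\sqrt{\log(n\tau)/d}$, and it deteriorates when signatures have unequal volumes. We show that this is not the limit of signature-based retrieval. We introduce a score that cross-checks the components of a signature against each other, using the same stored statistics. Under the same assumptions, its error on a batch of any size $B\ge1$ is at most $2n\exp(-\Omega(Bd\min(\delta,\delta^2)))$ as soon as $\delta\gtrsim\log(2\tau)/d$. The factor $\tau$ and the volume term both disappear. We prove matching lower bounds against all retrieval rules, so that the separation necessary and sufficient for error $\epsilon$ is of order
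$$\sqrt{\frac{\log(n/\epsilon)}{Bd}}+\frac{\log(n/\epsilon)}{Bd}+\frac{\log\tau}{d}.$$
For single inputs we also determine the exact leading constant. Finally, we find the exact worst-case error exponent of the original likelihood rule, and show that this rule can fail at separation of order $\sqrt{\log\tau/d}$ however large the batch is.

## 1 Introduction

In continual learning (CL), tasks are learned one after another and earlier data are discarded. With a pre-trained backbone, each task can receive its own small adapter, which is then frozen. The adapters do not forget, but test inputs carry no task label, so the correct adapter has to be retrieved.

**Challenge and Prior Approaches.** PROTEUS (Le et al., 2026) stores a mixture of Gaussians, called a signature, in the embedding space of each adapter. Every input votes for the task that owns its most likely component, and a batch follows the plurality. The main theorem of that work bounds the per-input error through a union bound over all $(n-1)\tau$ false components.

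The resulting separation requirement has three features. It scales as $\sqrt{\log(n\tau)/d}$, it does not vanish as the batch grows, and it contains a term for the differences between covariance volumes. Le et al. leave necessary conditions open, so it was not known which of these features are intrinsic.

**Solution Approach.** Taking the best of $\tau$ components creates a selection bias. A squared Mahalanobis distance fluctuates at scale $\sqrt d$, so the smallest of $\tau$ such distances can fall $\sqrt{d\log\tau}$ below all of their means. We charge each component a penalty for disagreeing with the other components of its own signature. The penalty costs only $O(\log\tau)$ on inputs of the correct task. On inputs of other tasks, it cancels the selection bias up to $O(\log\tau)$. A whole signature then behaves like a single Gaussian.

**Technical Contribution.**

1. **A stronger retrieval guarantee.** We give a rule whose error bound has no factor $\tau$, no volume term and explicit constants, for every batch size (Theorem 3.3).
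2. **Necessary conditions.** We prove matching lower bounds, even for rules that know all task distributions (Theorem 4.1 and Corollary 4.2).
3. **The exact per-input threshold.** We determine the minimax separation up to a factor $1+o(1)$ (Theorem 4.3).
4. **A tight analysis of likelihood retrieval.** We sharpen the bound of Le et al. for their own rule, and prove that this rule cannot attain the optimal separation (Theorem 4.4).

## 2 Problem Setup and Related Works

### 2.1 Problem Setup

There are $n\ge2$ tasks. Task $i$ has an input distribution $\mathcal D_i$, an embedding map $h_i$ into $\mathbb R^d$, and a signature with at most $\tau$ components $(m_i^s,\Lambda_i^s)$. For $y\in\mathbb R^d$, write
$$Z_i^s(y)=(y-m_i^s)^\top(\Lambda_i^s)^{-1}(y-m_i^s),\qquad \ell_i^s(y)=Z_i^s(y)+\log|\Lambda_i^s|.$$
A test batch consists of independent inputs $x_1,\dots,x_B$ from one unknown task $k$, and the goal is to output $k$. The *likelihood rule* of Le et al. assigns an input $x$ to $\arg\min_i\min_s\ell_i^s(h_i(x))$.

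### 2.2 Related Work

**Density-based retrieval.** Minimum Mahalanobis distance is a standard out-of-distribution score (Lee et al., 2018), and recent CL methods route adapters with Gaussian mixtures (Azghan et al., 2026; Heidari et al., 2026). Han et al. (2025) bound routing error by Bhattacharyya coefficients. Khademi Nori & Wang (2026) bound task confusion by a Mahalanobis margin. Both analyses assume Gaussian data in one shared feature space. The closest work is Le et al. (2026), whose model we adopt unchanged. In it, each task has its own feature space, and the law of an input under a wrong adapter is unknown and need not be Gaussian.

**Statistical techniques.** Judging a candidate by its worst pairwise comparison is the principle behind T- and $\rho$-estimators (Birgé, 2006; Baraud et al., 2017). The use of a negative quadratic term to absorb fluctuations appears in offset Rademacher complexity (Liang et al., 2015). Our quadratic term is the squared difference of log-density gradients used in score matching (Hyvärinen, 2005). The truncation by tangent planes in Lemma A.2 is taken from Adamczak (2015). Our lower bounds apply standard coupling and change-of-measure arguments to instances built for this model.

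## 3 Proposed Method

Section 3.1 defines the retrieval rule, and Section 3.2 bounds its error.

### 3.1 Cross-Checked Retrieval Algorithm

**Intuition.** Consider two components of one signature. If their log-densities have similar gradients near the data, their distances fluctuate together, and choosing the smaller one gains little. If the gradients differ substantially, a real sample from one component should favor it over the other by a large likelihood margin. We therefore demand a margin that grows with the squared gradient difference, and penalize any shortfall.

**Design.** Let $\lambda_0$ be the eigenvalue floor used to fit the signatures, and let $u_i^s(y)=(\Lambda_i^s)^{-1}(y-m_i^s)$. Define the penalty and the *cross-checked score*
$$\pi_i^s(y)=\max_{s'}\Big\{\ell_i^s(y)-\ell_i^{s'}(y)+\frac{\lambda_0}{4}\big\|u_i^s(y)-u_i^{s'}(y)\big\|^2\Big\},\qquad T_i(y)=\min_s\big\{Z_i^s(y)+\pi_i^s(y)\big\}.\tag{1}$$
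The score $T_i$ depends only on $\lambda_0$ and the signature of task $i$, so later tasks do not change it. Evaluating it takes $O(\tau d^2+\tau^2d)$ operations. For $\tau\le d$, this is the same order as the likelihood score.

**Batch-wise inference.** We add the scores over the batch:
$$\hat k=\arg\min_{i\in[n]}\ \sum_{q=1}^BT_i\big(h_i(x_q)\big).\tag{2}$$

### 3.2 Retrieval Error Analysis

The following are the assumptions of Le et al. We say that a random vector $Y$ satisfies $\mathrm{CC}(v)$, convex concentration with parameter $v$, if every convex 1-Lipschitz $\varphi$ obeys
$$\Pr\big(|\varphi(Y)-\mathbb E\varphi(Y)|\ge t\big)\le2e^{-t^2/v}\quad\text{for all }t>0.$$

**Assumption 3.1 (Clustered Data).** Each $\mathcal D_k$ is a mixture of distributions $\mathcal D_k^t$, and $h_k(x)\sim\mathcal N(m_k^t,\Lambda_k^t)$ for $x\sim\mathcal D_k^t$.

**Assumption 3.2 (Separation and Regularity).** Every covariance satisfies $\Lambda_i^s\succeq\lambda_0I$. For $x\sim\mathcal D_k^t$ and $i\ne k$, the embedding $h_i(x)$ satisfies $\mathrm{CC}(K^2)$, and $\mathbb EZ_i^s(h_i(x))\ge(1+\delta)d$ for every $s$.

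The embeddings of one input under different adapters may be arbitrarily dependent. Throughout, $\delta>0$ and
$$b=\frac{K^2}{\lambda_0},\qquad \bar d=(1+\delta)d,\qquad \Delta=\frac{d\delta^2}{1+\delta}.$$

Let $E_k^t$ be the event that the likelihood rule errs on $x\sim\mathcal D_k^t$, and let $\kappa=\min_{i\ne k,\,s}\log(|\Lambda_i^s|/|\Lambda_k^t|)$. If $z=\delta d/2+\kappa\ge0$, the main theorem of Le et al. gives, for a universal $c>0$,
$$\Pr(E_k^t)\le\exp\Big(-\frac{d\delta^2}{8\delta+16}\Big)+4(n-1)\tau\exp\Big(-\frac{cz^2}{b^2d+b\bar d+bz}\Big).\tag{3}$$
Our main result is the following.

**Theorem 3.3 (Error of Cross-Checked Retrieval).** *Suppose that Assumptions 3.1 and 3.2 hold and that*
$$\delta\ \ge\ (1700b+12)\,\frac{\log(7\tau)}{d}.\tag{4}$$
*Then for every $B\ge1$ and independent inputs $x_q\sim\mathcal D_k^{t_q}$, the rule (2) satisfies*
$$\Pr(\hat k\ne k)\ \le\ 2\exp\Big(-\frac{B\Delta}{100}\Big)+2(n-1)\exp\Big(-\frac{B\Delta}{2500\,b}\Big).$$

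The proof is in App. A. The theorem improves on (3) in four ways.

- *Components are quadratically cheaper.* They require separation of order $\log\tau/d$ in place of $\sqrt{\log\tau/d}$.
- *Volumes play no role.* The quantity $\kappa$ does not appear.
- *The exponent is larger when $b$ is large.* For small $\delta$, it has order $d\delta^2/b$ in place of $d\delta^2/b^2$.
- *The number of tasks is paid for once per batch.* The voting bound $(4p(1-p))^{B/2}$ of Le et al. needs the right side $p$ of (3) to be below $1/2$. Condition (4) does not involve $n$.

For $b\ge1$, condition (4) holds up to a constant factor whenever (3) is informative for all components. Indeed, the component of largest volume has $\kappa\le0$. For that component, (3) is below one only if $\delta\gtrsim b\sqrt{\log(4\tau)/d}+b\log(4\tau)/d$.

**Corollary 3.4 (Sufficient Separation).** *Let $b\ge1$ and $\epsilon\in(0,1)$. The rule (2) has error at most $\epsilon$ whenever*
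$$\delta\ \ge\ 50\sqrt{\frac{b\log(2n/\epsilon)}{Bd}}+2500\,\frac{b\log(2n/\epsilon)}{Bd}+1712\,\frac{b\log(7\tau)}{d}.$$

**Could any rule succeed with less separation?** The next section answers this question.

## 4 Optimality Studies

### 4.1 Minimax Setup

Fix $n,\tau,d,b,B$. An *instance* is a collection of distributions, embeddings and signatures that satisfies Assumptions 3.1 and 3.2. Define
$$\mathcal R(\delta)=\sup_{\text{instances}}\ \inf_{\text{rules}}\ \max_k\ \Pr_{x_1,\dots,x_B\sim\mathcal D_k}(\text{output}\ne k),\qquad\delta^*(\epsilon)=\inf\{\delta:\mathcal R(\delta)\le\epsilon\}.$$
The rule may be randomized and may depend on the whole instance. Lower bounds on $\mathcal R$ therefore apply even to retrievers trained with unlimited replay. The function $\mathcal R$ is nonincreasing. We write
$$L=\log(n/\epsilon),\qquad r=\min\{d,\lfloor\log_2\tau\rfloor\}.$$

### 4.2 Main Results

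**Theorem 4.1 (Limits of All Retrieval Rules).** *Let $b\ge36$ and $d\ge6$.*

*(a) If $\delta\le br/(32d)$, then $\mathcal R(\delta)\ge1-1/n$ for every $B$.*

*(b) For every $\delta>0$,*
$$\mathcal R(\delta)\ge\tfrac14\min\big\{1,(n-1)e^{-BJ}\big\},\qquad J=\min\{3\Delta,\ 2+32\Delta/b\}.$$

For $2\le\tau\le2^d$, part (a) shows that (4) is necessary up to a universal constant. Below that level, no rule beats guessing. Part (b) matches the factor $n-1$ in Theorem 3.3. It also matches the exponent, up to a universal constant when $\Delta\ge b$ and up to a factor $O(b)$ otherwise.

**Corollary 4.2 (Minimax Separation).** *Let $b\ge36$, $d\ge6$, $2\le\tau\le2^d$ and $\epsilon\le1/100$. With constants depending only on $b$,*
$$\delta^*(\epsilon)\asymp\sqrt{\frac L{Bd}}+\frac L{Bd}+\frac{\log\tau}d.$$
*For $B=1$, we have $\delta^*(\epsilon)\asymp\sqrt{bL/d}+b(L+\log\tau)/d$ with universal constants. The rule (2) attains both rates.*

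For single inputs, the same rule also attains the optimal leading constant, without knowing $K$, $\delta$ or $\epsilon$.

**Theorem 4.3 (Exact Per-Input Threshold).** *Fix $B=1$ and $b>2$. Let $d\to\infty$, with $\epsilon\le1/20$, $L\to\infty$, $L=o(d)$ and $\log\tau=o(\sqrt{dL})$. Then*
$$\delta^*(\epsilon)=(2+o(1))\,\frac{\sqrt{\log(1/\epsilon)}+\sqrt{b\log(n/\epsilon)}}{\sqrt d},$$
*and the rule (2) attains this threshold.*

In particular, even $e^{\sqrt d}$ components per task have no first-order effect on the required separation. These results are proved in App. B.

### 4.3 Analysis of Likelihood Retrieval

We now ask how much can be gained by analyzing the likelihood rule more carefully. Let $\bar\Phi$ denote the standard normal upper tail.

**Theorem 4.4 (Likelihood Rule).** *Suppose that Assumptions 3.1 and 3.2 hold, and let $R=\sqrt{(\bar d-2b)_+}$.*

*(a) For every $\theta\ge\kappa$,*
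$$\Pr(E_k^t)\le\Pr(\chi_d^2>\theta)+2(n-1)\tau\exp\big(-(R-\sqrt{\theta-\kappa})_+^2/b\big).$$
*Moreover, (3) holds with its last exponential replaced by $\exp(-z^2/(8b\bar d))$.*

*(b) For all $d\ge2$, $b$, $\delta$ and $\kappa$, there is an instance with $n=2$ and $\tau=1$ such that, for every $\theta>\kappa$,*
$$\Pr(E_1^1)\ge\min\Big\{\Pr(\chi_d^2>\theta),\ \bar\Phi\Big(\sqrt{2/b}\,\big(\sqrt{\bar d}-\sqrt{\theta-\kappa}\big)\Big)\Big\}.$$

*(c) If $r\ge1$ and $br\le8d$, there is an instance with $n=2$, $\kappa=0$ and $\delta=\sqrt{br/(8d)}$ such that $\Pr(E_1^1)\ge1-e^{-br/64}$.*

Parts (a) and (b) identify the exact exponent. Fix $n,\tau,b,\delta$ and $\kappa/d\in(-\delta,0]$, and let $\vartheta\in(1,1+\delta+\kappa/d)$ be the unique solution of
$$\tfrac12(\vartheta-1-\log\vartheta)=\big(\sqrt{1+\delta}-\sqrt{\vartheta-\kappa/d}\big)^2/b.$$
Call the common value $I$. Taking $\theta=\vartheta d$ and applying Cramér's theorem, both bounds equal $e^{-(I+o(1))d}$. Exponential decay thus holds for all $\delta>-\kappa/d$, whereas (3) requires $\delta\ge-2\kappa/d$.

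Part (c) shows that the score itself had to change. Fix $b$, and let $\tau\to\infty$ with $\log\tau=o(d)$. On the instance of (c), the error of the likelihood rule tends to one, while the error of (2) tends to zero by Theorem 3.3. Voting does not help, since most votes are wrong.

## 5 Conclusion

Frozen task-local signatures suffice for minimax-optimal retrieval, provided that their components are checked against each other. The separation cost of the number of tasks vanishes as batches grow. The number of components imposes a floor of order $\log\tau/d$, which is the square of the separation at which likelihood retrieval can already fail. App. D discusses the limitations of these results.

## A Bounding the Error of Cross-Checked Retrieval

### A.1 Normalization and Tools

Dividing all embeddings by $\sqrt{\lambda_0}$, and rescaling the signatures accordingly, leaves $Z$, $\pi$, $T$ and $\kappa$ unchanged. In all appendices we therefore take $\lambda_0=1$. Precision matrices then lie between $0$ and $I$, and false embeddings satisfy $\mathrm{CC}(b)$. We write $G\sim\gamma=\mathcal N(0,I_d)$ and $g\sim\mathcal N(0,1)$.

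We use three published results.

**F1** (Laurent & Massart, 2000). For $\alpha\ge0$, each of the events $\{\chi_N^2\ge N+2\sqrt{N\alpha}+2\alpha\}$ and $\{\chi_N^2\le N-2\sqrt{N\alpha}\}$ has probability at most $e^{-\alpha}$.

**F2** (Samson, 2000). A vector with independent coordinates in $[0,1]$ satisfies $\mathrm{CC}(2)$. Hence a vector with independent coordinates in $[-a,a]$ satisfies $\mathrm{CC}(8a^2)$.

**F3** (Bakry–Émery criterion and Herbst argument; see Ledoux, 2001, Ch. 5). Under a standard Gaussian measure, a 1-Lipschitz function deviates from its mean by at least $t$ with probability at most $2e^{-t^2/2}$. For $d\ge3$, the same holds on the Riemannian product of the Gaussian line and the sphere of radius $\sqrt{d-2}$ in $\mathbb R^d$ with its uniform measure. Hence a $\sqrt{b/2}$-Lipschitz image of either space satisfies $\mathrm{CC}(b)$.

### A.2 Overview of Results

**R1.** The score of the true task is at most a $\chi^2_d$ variable plus a remainder of order $\log\tau$ (Lemma A.1).

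**R2.** The score of a false task is at least the squared distance to one *deterministic* component, minus a remainder of order $b\log(7\tau)$ (Lemmas A.2 and A.3).

**R3.** Both remainders have exponential moments, so they can be averaged over a batch (Section A.4).

### A.3 Per-Input Scores

We fix one signature and drop the task index.

**Lemma A.1 (True Signature).** *If $Y\sim\mathcal N(m^t,\Lambda^t)$, then $\mathbb E\exp(\pi^t(Y)/4)\le\tau$.*

**Proof.** Let $p$ be the density of component $t$, and let $p'$ be the density of any component of the same signature. Denote their means by $m,m'$, their precision matrices by $A,A'$, and their squared distances by $Z,Z'$. Put $u(y)=A(y-m)-A'(y-m')$.

The exponential of a maximum is at most the sum of the exponentials, and $e^{(\ell-\ell')/4}=\sqrt{p'/p}$. It therefore suffices to show that
$$\int\sqrt{p(y)p'(y)}\ e^{\|u(y)\|^2/16}\,dy\le1.\tag{5}$$

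Let $H=(A+A')/2\preceq I$, and write
$$A=H^{1/2}(I+M)H^{1/2},\qquad A'=H^{1/2}(I-M)H^{1/2}.$$
Here $M$ is symmetric, with eigenvalues $\mu_j\in(-1,1)$. Let $y_0$ minimize $Z+Z'$. Then $A(y_0-m)=-A'(y_0-m')=H^{1/2}w$ for some vector $w$, and
$$Z(y)+Z'(y)=2w^\top(I-M^2)^{-1}w+2(y-y_0)^\top H(y-y_0).$$
Thus $\sqrt{pp'}$ is the density of $\mathcal N(y_0,H^{-1})$ multiplied by
$$|I-M^2|^{1/4}\exp\big(-\tfrac12w^\top(I-M^2)^{-1}w\big).$$

At $y=y_0+H^{-1/2}G$ we have $u(y)=2H^{1/2}(MG+w)$, so $\|u(y)\|^2/16\le\|MG+w\|^2/4$. Integrating in an eigenbasis of $M$ bounds the left side of (5) by
$$\prod_{j=1}^d\frac{(1-\mu_j^2)^{1/4}}{(1-\mu_j^2/2)^{1/2}}\exp\Big(\frac{w_j^2}{4-2\mu_j^2}-\frac{w_j^2}{2-2\mu_j^2}\Big).$$
Every exponent is nonpositive, and $1-\mu_j^2\le(1-\mu_j^2/2)^2$. Hence every factor is at most one. ∎

**Lemma A.2 (Offset Inequality).** *Let $Y$ satisfy $\mathrm{CC}(b)$. Let $f$ be a quadratic polynomial with $\nabla f=2u$, where $u(y)=Ny+v$ for a symmetric matrix $N$ with $\|N\|_{\rm op}\le1$. Then*
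$$\mathbb E\exp\Big(\frac{2(f(Y)-\mathbb Ef(Y))-\|u(Y)\|^2/4}{576\,b}\Big)\le7.$$

**Proof.** Let $P$ project onto the eigenspaces of $N$ with nonnegative eigenvalues. Then $f=f_1-f_2$ for convex quadratics with $\nabla f_1=2Pu$ and $\nabla f_2=-2(I-P)u$. Both gradients have norm at most $2\|u\|$.

Fix $t>0$. Put $a=\mathbb E\|u(Y)\|$ and $C=\{y:\|u(y)\|\le a+t\}$, which is nonempty. For $j=1,2$, the function
$$\tilde f_j(y)=\sup_{y'\in C}\big\{f_j(y')+\langle\nabla f_j(y'),y-y'\rangle\big\}$$
is convex, is $2(a+t)$-Lipschitz, and equals $f_j$ on $C$. The function $\|u\|$ is convex and 1-Lipschitz.

Let $Y'$ be an independent copy of $Y$. Apply $\mathrm{CC}(b)$ to these three functions, at $Y$ and at $Y'$. Outside an event of probability at most $12e^{-t^2/b}$, we have $Y,Y'\in C$ and $a\le\|u(Y)\|+t$, and each of $\tilde f_j(Y),\tilde f_j(Y')$ lies within $2(a+t)t$ of its mean. In that case
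$$f(Y)-f(Y')\le8(a+t)t\le8t\|u(Y)\|+16t^2,$$
and so
$$X:=2\big(f(Y)-f(Y')\big)-\tfrac14\|u(Y)\|^2\le\sup_{\rho\ge0}\big(16t\rho-\tfrac14\rho^2\big)+32t^2=288t^2.$$

The variable $X$ does not depend on $t$. Hence $\Pr(e^{X/(576b)}>\zeta)\le\min\{1,12/\zeta^2\}$ for all $\zeta>0$. Integrating gives $\mathbb Ee^{X/(576b)}\le2\sqrt{12}<7$. Jensen's inequality in $Y'$ completes the proof. ∎

**Lemma A.3 (False Signature).** *Let $Y$ satisfy $\mathrm{CC}(b)$, and let $s_*$ minimize $\mathbb E[Z^s(Y)+\ell^s(Y)]$ over $s$. Then $T(Y)\ge Z^{s_*}(Y)-V(Y)$ for a function $V$ with $\mathbb Ee^{V(Y)/(576b)}\le7\tau$.*

**Proof.** Put $f_s=Z^{s_*}-Z^s$. Choosing $s'=s_*$ in (1) gives
$$Z^s+\pi^s\ \ge\ Z^{s_*}-\big[(Z^{s_*}+\ell^{s_*})-(Z^s+\ell^s)\big]+\tfrac14\|u^{s_*}-u^s\|^2.$$
The bracket equals $2f_s$ plus a constant, and its mean is nonpositive by the choice of $s_*$. It is therefore at most $2(f_s-\mathbb Ef_s(Y))$. Thus $T\ge Z^{s_*}-V$ with
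$$V=\max_s\big\{2(f_s-\mathbb Ef_s(Y))-\tfrac14\|u^{s_*}-u^s\|^2\big\}.$$
We have $\nabla f_s=2(u^{s_*}-u^s)$. The linear part of $u^{s_*}-u^s$ is a difference of two matrices between $0$ and $I$, so its norm is at most one. Apply Lemma A.2 and sum over $s$. ∎

**Lemma A.4 (One False Component).** *Let $Y$ satisfy $\mathrm{CC}(b)$ with $\mathbb EZ^s(Y)\ge\bar d$. Put $\rho=\sqrt{Z^s(Y)}$, $D=\mathbb E\rho-\rho$ and $R=\sqrt{(\bar d-2b)_+}$. Then, for $t>0$ and $\lambda\in\mathbb R$,*
$$\rho\ge R-D,\qquad Z^s(Y)\ge\bar d-2b-2RD,\qquad\Pr(|D|\ge t)\le2e^{-t^2/b},\qquad\mathbb Ee^{\lambda D}\le e^{4b\lambda^2}.$$

**Proof.** The function $\sqrt{Z^s}$ is convex and 1-Lipschitz, which gives the tail bound. Integrating the tail gives $\mathbb ED^{2j}\le2\,j!\,b^j$. In particular $\operatorname{Var}\rho\le2b$, so $\mathbb E\rho\ge R$ and $\rho\ge R-D$. It follows that $\rho^2\ge2R\rho-R^2\ge R^2-2RD$.

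For an independent copy $D'$, Jensen's inequality, symmetry and convexity give
$$\mathbb Ee^{\lambda D}\le\mathbb E\cosh(\lambda(D-D'))\le\mathbb E\cosh(2\lambda D)\le1+\sum_{j\ge1}\frac{2\,j!}{(2j)!}(4b\lambda^2)^j\le e^{4b\lambda^2}.$$
The last step uses $2(j!)^2\le(2j)!$. ∎

### A.4 Batch-Wise Retrieval Error

**Proof of Theorem 3.3.** Let $\bar T_i=B^{-1}\sum_qT_i(h_i(x_q))$, and fix $\alpha,\beta>0$.

**True task.** We have $T_k\le Z_k^{t_q}+\pi_k^{t_q}$ at $h_k(x_q)$. The first terms add up to a $\chi^2_{Bd}$ variable, to which F1 applies. By Lemma A.1, independence and Markov's inequality, the average penalty exceeds $4\log\tau+4\alpha$ with probability at most $e^{-B\alpha}$. Hence, with probability at least $1-2e^{-B\alpha}$,
$$\bar T_k\le d+2\sqrt{d\alpha}+6\alpha+4\log\tau.\tag{6}$$

**False tasks.** Fix $i\ne k$. Lemmas A.3 and A.4 give
$$T_i(h_i(x_q))\ge\bar d-2b-2RD_q-V_q,$$
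where the pairs $(D_q,V_q)$ are independent across $q$. By Chernoff's bound, the average of the $D_q$ exceeds $4\sqrt{b\beta}$ with probability at most $e^{-B\beta}$. Likewise, the average of the $V_q$ exceeds $576b(\log(7\tau)+\beta)$ with probability at most $e^{-B\beta}$. Hence, with probability at least $1-2e^{-B\beta}$,
$$\bar T_i\ge\bar d-2b-8\sqrt{b\bar d\beta}-576b\big(\log(7\tau)+\beta\big).\tag{7}$$

**Choice of $\alpha$ and $\beta$.** Take $\alpha=\Delta/100$ and $\beta=\Delta/(2500b)$. Since $\bar d\Delta=(\delta d)^2$ and $\Delta\le\delta d$,
$$2\sqrt{d\alpha}+6\alpha\le0.26\,\delta d,\qquad8\sqrt{b\bar d\beta}+576b\beta\le0.3904\,\delta d.$$
By (4),
$$4\log\tau+2b+576b\log(7\tau)\le(578b+4)\log(7\tau)\le0.34\,\delta d.$$
The three bounds sum to less than $\delta d=\bar d-d$. So (6) and (7) imply $\bar T_k<\bar T_i$. A union bound over $i\ne k$ completes the proof. ∎

### A.5 Sufficient Separation

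**Proof of Corollary 3.4.** Condition (4) holds, so the error is at most $2ne^{-B\Delta/(2500b)}$. Put $v=2500b\log(2n/\epsilon)/(Bd)$. From $\delta\ge\sqrt v+v$ we get $\delta(\delta-v)\ge v$, which is $\Delta\ge dv$. The error is therefore at most $\epsilon$. ∎

## B Necessary Separation

In every construction below, an input is a tuple $x=(y_1,\dots,y_n)\in(\mathbb R^d)^n$, and $h_i(x)=y_i$. We call $y_i$ the $i$-th *slot*. Let $\xi$ be uniform on $\mathcal C=\{\pm1\}^r\times\{0\}^{d-r}$. In this appendix, $\xi$, $G$ and $g$ are independent.

### B.1 Indistinguishable Tasks

**Proof of Theorem 4.1(a).** Put $a=\sqrt b/8$, and give every task the signature $\{(av,I):v\in\mathcal C\}$. Under component $v$ of task $k$, let the slots be independent, with $y_k\sim\mathcal N(av,I)$ and every other slot distributed as $Y=a\xi+G$. Weight the components equally. Then all the $\mathcal D_k$ coincide, so every rule has error at least $1-1/n$ on some task.

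It remains to verify Assumption 3.2. Separation holds because
$$\mathbb E\|Y-av\|^2=d+2a^2r=d+br/32\ge\bar d.$$
For concentration, let $\varphi$ be convex and 1-Lipschitz. Then so is $F(y)=\mathbb E\varphi(y+G)$. Apply F3 to $\varphi(Y)-F(a\xi)$ conditionally on $\xi$, and apply F2 to $F(a\xi)$. Splitting $t$ in the ratio $1:2a$ gives
$$\Pr\big(|\varphi(Y)-\mathbb E\varphi(Y)|\ge t\big)\le4\exp\Big(-\frac{t^2}{2(1+2a)^2}\Big).$$
Since $\min\{1,4e^{-\zeta}\}\le2e^{-\zeta/2}$, the vector $Y$ satisfies $\mathrm{CC}(4(1+2a)^2)$. Finally, $2(1+2a)=2+\sqrt b/2\le\sqrt b$. ∎

### B.2 The Error Exponent

**Proof of Theorem 4.1(b).** Give every task the single component $(0,I)$. Under $\mathcal D_k$, let the slots be independent, with $y_k\sim\gamma$ and every other slot distributed as a vector $Y$ chosen below.

**Case $\Delta\ge1$.** Let
$$Y=G+\psi(g)W(G),\qquad\psi(g)=\min\big\{a,\ (a+g\sqrt b/2)_+\big\},$$
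so that $\psi(g)=a$ with probability $1/2$. We choose $a$ and $W$ as follows.

- If $\delta>1$, take $W=e_1$ and $a=\sqrt{2\delta d}$. Then $\mathbb E\|Y\|^2\ge d+a^2/2=\bar d$.
- If $\delta\le1$, take $W(G)=G/\max\{\|G\|,\sqrt d\}$ and $a=2\delta\sqrt d$. We have $\langle G,W(G)\rangle\ge\|G\|-\sqrt d/4$ and $\mathbb E\|G\|\ge\mathbb E\|G\|_1/\sqrt d=\sqrt{2d/\pi}$. Hence $\mathbb E\langle G,W(G)\rangle\ge\sqrt d/2$, and $\mathbb E\|Y\|^2\ge d+a\sqrt d/2=\bar d$.

In both cases $\|W\|\le1$, $a\operatorname{Lip}(W)\le2$ and $a^2\le8\Delta$. The map $(G,g)\mapsto Y$ thus has Lipschitz constant at most $\sqrt{9+b/4}\le\sqrt{b/2}$. By F3, $Y$ satisfies $\mathrm{CC}(b)$.

Applying Cauchy–Schwarz to $\frac12=\mathbb E[\mathbf 1_{g\ge\zeta}\,e^{\zeta g-\zeta^2/2}]$ gives $\bar\Phi(\zeta)\ge\frac14e^{-\zeta^2}$. Using $\Delta\ge1$ and $b\ge36$, we obtain
$$p:=\Pr(\psi(g)=0)=\bar\Phi(2a/\sqrt b)\ge\tfrac14e^{-32\Delta/b}\ge e^{-J}.$$

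Draw the task $k$ uniformly. Let $S$ consist of $k$ and of every other slot in which $\psi(g)=0$ for all $B$ inputs. Given $S$ and $k$, the slots in $S$ have law $\gamma$, and the law of the batch does not depend on which element of $S$ is $k$. The probability of $S$ is also the same for every $k\in S$. So $k$ is uniform on $S$, given $S$ and the batch. Every rule therefore has average error at least
$$\tfrac12\Pr(|S|\ge2)=\tfrac12\big(1-(1-p^B)^{n-1}\big)\ge\tfrac14\min\{1,(n-1)p^B\}.$$

**Case $\Delta<1$.** Since $d\ge6$, we have $\delta<1/2$. Take $Y\sim Q=\mathcal N(0,(1+\delta)I)$, which satisfies Assumption 3.2 by F3. Direct integration shows that $\int(dQ)^2/d\gamma$ and $\int(d\gamma)^2/dQ$ are both at most $(1-\delta^2)^{-d/2}$. The batch laws $P_i$ and $P_1$ of tasks $i\ne1$ and $1$ differ in two slots, so
$$\int\frac{(dP_i)^2}{dP_1}\le(1-\delta^2)^{-Bd}\le e^{B\Delta/(1-\delta)}\le e^{2B\Delta}\le e^{BJ}.$$
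Suppose that a rule has maximal error $\eta\le1/2$, as otherwise there is nothing to prove. Some $i\ne1$ is output with $P_1$-probability at most $\eta/(n-1)$. It is output with $P_i$-probability at least $1/2$. Cauchy–Schwarz gives $\frac14\le e^{BJ}\eta/(n-1)$. ∎

**Proof of Corollary 4.2.** The upper bounds follow from Corollary 3.4, after conditioning on the components of the inputs.

Conversely, suppose that $\mathcal R(\delta)\le\epsilon$. Theorem 4.1(a) gives $\delta>br/(32d)\gtrsim b\log\tau/d$. Theorem 4.1(b) gives $BJ\ge L-\log8$. As $L\ge\log200$, this implies $\Delta\ge L/(6B)$. When $B=1$, it also implies $\Delta\ge bL/160$. Finally, $\Delta\ge dv$ implies $\delta\ge\max\{\sqrt v,v\}$. ∎

### B.3 The Exact Per-Input Threshold

**Proof of Theorem 4.3.** Write $\Gamma=\sqrt{\log(1/\epsilon)}+\sqrt{bL}$. Then $\Gamma\to\infty$, $\Gamma=o(\sqrt d)$ and $L+\log\tau=o(\sqrt d\,\Gamma)$.

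**Upper bound.** Fix $\eta>0$ and let $\delta=(2+\eta)\Gamma/\sqrt d$, so that $\bar d=(1+o(1))d$. For $B=1$ we may use the tail bound of Lemma A.4 directly. Then (7) holds with $2\sqrt{b\bar d\beta}$ in place of $8\sqrt{b\bar d\beta}$, with probability at least $1-3e^{-\beta}$.

Take $\alpha=\log(4/\epsilon)$ and $\beta=\log(6n/\epsilon)$. With probability at least $1-\epsilon$, every $i\ne k$ satisfies
$$\bar T_i-\bar T_k\ge\delta d-2\sqrt{d\alpha}-2\sqrt{b\bar d\beta}-O(L+\log\tau)=(\eta-o(1))\sqrt d\,\Gamma.$$
The right side is positive for large $d$.

**The false embedding.** For the lower bound, give every task the single component $(0,I)$. Set
$$\sigma=\sqrt{b/2},\qquad t_1=\sqrt{\log\frac1{6\epsilon}},\qquad t_2=\sqrt{b\log\frac{n-1}{4\epsilon\sqrt b}},\qquad a=\sqrt{d-1}+t_1+t_2-1.$$
Then $t_1\ge1$, $t_2\to\infty$ and $t_1+t_2=(1+o(1))\Gamma$. Since $\sigma>1$, we have $a<\sigma\sqrt{d-2}$ for large $d$.

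Let $\psi(g)$ be $a+\sigma g$ clipped to $[0,\sigma\sqrt{d-2}]$. Let $Q$ be the law of $\psi(g)\,\omega/\sqrt{d-2}$, where $\omega$ is independent of $g$ and uniform on the sphere of radius $\sqrt{d-2}$. The derivative of this map in $g$ is radial, and its derivative in $\omega$ is tangential. Both have norm at most $\sigma$, so the map is $\sigma$-Lipschitz. By F3, $Q$ satisfies $\mathrm{CC}(b)$.

Since $\psi(g)\ge a-\sigma|g|$, we have $\mathbb E\psi(g)\ge a-\sigma$. Thus $Q$ has separation at least
$$\delta_0=(a-\sigma)^2/d-1=(2+o(1))\,\Gamma/\sqrt d.$$

**Overlap with the Gaussian.** Consider the interval of radii $\mathcal I=\sqrt{d-1}+[t_1-1,t_1]$. The density $f$ of $\|G\|$ has its mode at $\sqrt{d-1}$. Because $(\log f)''\le-1$, its value there is at least $1/\sqrt{2\pi}$. To the right of the mode, $(\log f)''\ge-2$. Hence on $\mathcal I$,
$$f\ge e^{-t_1^2}/\sqrt{2\pi}>2.2\,\epsilon.$$
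The interval $\mathcal I$ lies inside the unclipped range and within distance $t_2$ of $a$. So the density of $\psi(g)$ on $\mathcal I$ is at least
$$e^{-t_2^2/b}/\sqrt{\pi b}>2.2\,\epsilon/(n-1).$$
Let $\nu$ be the rotation-invariant measure of mass $w=2.2\,\epsilon/(n-1)$ whose radius is uniform on $\mathcal I$. We have shown that $(n-1)\nu\le\gamma$ and $\nu\le Q$.

**Coupling.** Let $Q'=(Q-\nu)/(1-w)$. Let $M_{ki}=M_{ik}$ be the product measure with factor $\nu/w$ in slots $k$ and $i$, and $Q'$ elsewhere. Let $M_k$ have factor $(\gamma-(n-1)\nu)/(1-(n-1)w)$ in slot $k$, and $Q'$ elsewhere. Define
$$\mathcal D_k=w\sum_{i\ne k}M_{ki}+\big(1-(n-1)w\big)M_k.$$
Slot $k$ has law $\gamma$ and every other slot has law $Q$, so this is an instance with separation $\delta_0$.

For any rule and any pair $k\ne i$, we have $M_{ki}(\text{output}\ne k)+M_{ki}(\text{output}\ne i)\ge1$. Summing over pairs shows that the average error is at least $(n-1)w/2>\epsilon$. Hence $\delta^*(\epsilon)\ge\delta_0$. ∎

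## C Bounding the Error of Likelihood Retrieval

**Proof of Theorem 4.4(a).** An error requires either $Z_k^t>\theta$, or $Z_i^s\le\theta-\kappa$ for some false component. By Lemma A.4, the latter implies $D\ge R-\sqrt{\theta-\kappa}$. A union bound gives the first claim.

For the second claim, take $\theta=d+\delta d/2$, so that $\theta-\kappa=\bar d-z$. The first term of (3) is the bound that Le et al. derive from F1 for $\Pr(\chi_d^2>\theta)$. If $z>\bar d$, the false events are empty. Otherwise, Lemma A.4 and the inequality $(z-2b)_+^2\ge z^2/2-4b^2$ give
$$\Pr(Z_i^s\le\bar d-z)\le2\exp\Big(-\frac{(z-2b)_+^2}{4b\bar d}\Big)\le2e^{b/\bar d}\exp\Big(-\frac{z^2}{8b\bar d}\Big).$$
If $2b\le\bar d$, the prefactor is below $4$. If $2b>\bar d$, then $z^2/(8b\bar d)\le1/4$, and the claimed bound exceeds one. ∎

For parts (b) and (c) we use the slot notation of App. B and specify only $\mathcal D_1$. Under $\mathcal D_2$, slot 2 follows its own signature and slot 1 is a sufficiently distant constant.

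**Proof of Theorem 4.4(b).** Take zero means and
$$\Lambda_1=\mathrm{diag}(1,e^{(-\kappa)_+},1,\dots,1),\qquad\Lambda_2=\mathrm{diag}(1,e^{\kappa_+},1,\dots,1).$$
Draw $y_1\sim\mathcal N(0,\Lambda_1)$, and let $g$ be the increasing function of $Z_1(y_1)$ that is standard normal. Set $y_2=(\sqrt{\bar d}-g\sqrt{b/2})_+\,e_1$. Concentration follows from F3, and separation from Jensen's inequality.

The rule errs when both $Z_1>\theta$ and $Z_2\le\theta-\kappa$. These two events have the probabilities that appear in the statement. Each is an upper level set of $g$, so one contains the other. ∎

**Proof of Theorem 4.4(c).** Put $w=\sqrt{br/8}\le\sqrt d$, and let all covariances be $I$. Task 1 has a single component with mean $0$. Task 2 has the means $(\sqrt d+w/2)\,v/\sqrt r$ for $v\in\mathcal C$.

Under $\mathcal D_1$, let $y_1\sim\gamma$ and $y_2=\sqrt{b/8}\,\xi$. By F2, $y_2$ satisfies $\mathrm{CC}(b)$. For every $v$,
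$$\mathbb EZ_2^v(y_2)=(\sqrt d+w/2)^2+w^2\ge d+w\sqrt d=\bar d.$$
However, the component $v=\xi$ always has
$$Z_2^\xi(y_2)=(\sqrt d-w/2)^2\le d-\tfrac34w\sqrt d.$$
By F1, $Z_1(y_1)$ is at most this value with probability at most $e^{-9w^2/64}\le e^{-br/64}$. ∎

## D Limitations and Future Works

**Constants and experiments.** The constants in Theorem 3.3 are explicit but conservative, and they are too large to certify a system at typical embedding dimensions. We have not tested the score on benchmarks, and worst-case optimality does not imply higher accuracy on any given dataset.

**Dependence on $b$.** For $B>1$ and $\Delta<b$, our upper and lower exponents differ by a factor of order at most $b$. The lower bounds against all rules assume $b\ge36$, or $b>2$ in Theorem 4.3. For comparison, a Gaussian false embedding with covariance $\lambda_0I$ has $b=2$.

**Theoretical assumptions.** Like Le et al., we treat the signatures as exact and the embedding maps as arbitrary. We do not claim that a particular backbone realizes our hard instances. Accounting for the estimation error of fitted signatures remains open.
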